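# Rounds of sampling for polyhedral approximation in robust games, and Danzer's problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the distributed algorithm of Xu, Chen and Qi for robust games, each player first replaces its convex uncertainty set by an inscribed polyhedron, built one support point at a time. We study how few rounds of parallel support queries suffice for this stage. The dimension $n\ge2$ is fixed, queries are exact, and the sets are arbitrary compact convex subsets of the unit ball. One round of $v$ queries is known to give only Hausdorff error of order $v^{-1/(n-1)}$. We reach the optimal order $v^{-2/(n-1)}$ in three deterministic rounds, and in two randomized rounds with $v$ expected queries. Two deterministic rounds reach it if and only if the Danzer–Rogers question on piercing convex sets has a positive answer in dimension $n-1$. We do not decide that question. Unconditionally, two deterministic rounds need lose only a factor $O((\log v)^{1/(n-1)})$, whereas for $n\ge3$ they lose a power of $v$ if the first round is a cubical grid.

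**Keywords.** Robust game; Inscribed polyhedron; Adaptivity; Lower bound; Danzer set.

## 1 Introduction

When the parameters of a shared constraint are uncertain, a robust generalized Nash equilibrium (GNE) has to respect all their possible values. Xu, Chen and Qi [1] treat general convex parameter sets. Each player approximates its set offline by an inscribed polyhedron, and the players then solve the resulting game over a network.

The polyhedra recommended in [1] come from the adaptive schemes of Kamenev [2, 3]. A step maximizes linear functions over the set and adds one maximizer as a vertex. With $v$ vertices in $\mathbb R^n$, these schemes achieve Hausdorff error $O(v^{-2/(n-1)})$, the optimal order of Dudley [4] and Bronshtein and Ivanov [5]. The sandwich algorithm [6] does the same in the plane.

However, each step waits for the previous one, and for a set without an analytic description each step means solving optimization problems. The directions cannot all be fixed beforehand: nonadaptive support queries miss the optimal order, although nonadaptive metric projections attain it [7]. In the plane it is elementary to refine a uniform grid once and reach the optimal order. We show in Section 6 that this fails in every higher dimension. We know of no earlier scheme that attains the optimal order for arbitrary convex bodies, with $n\ge3$, in a bounded number of rounds of support queries.

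In this work we fix $n$, assume exact queries, and count only queries and rounds. Three deterministic rounds suffice for the optimal order, and so do two randomized rounds. Two deterministic rounds suffice exactly when $O(1/\alpha)$ points can meet every convex subset of $[0,1]^{n-1}$ of volume $\alpha$. This is the Danzer–Rogers question, which Solomon and Weiss [8] proved equivalent to Danzer's problem. The lower bound turns holes in the first sample into a body that defeats the second.

Several tools come from earlier work. We use Macbeath regions and the reciprocity of primal and polar volumes, with which Arya, Arya, da Fonseca and Mount [9] counted regions of one width. Our Lemma 4.1 controls all widths at once, without a logarithmic loss. Sampling at random and then repairing exponentially rare failures follows Chazelle and Friedman [10].

Section 2 fixes notation and Section 3 states the problem. Section 4 gives the schemes, Section 5 the lower bounds and their meaning for equilibria, and Section 6 an example. Section 7 concludes. The proofs are in the appendices.

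## 2 Preliminaries

Put $d=n-1\ge1$. Positive constants $c,C$ depend only on $n$ and may change from line to line. We write $\mathbb B$ for the Euclidean unit ball, $|K|$ for volume, $I_k=[-k,k]^d$, $U=[0,1]^d$, and $\|z\|_A=(z^{\mathrm T}Az)^{1/2}$.

The support function of $K$ is $h_K(u)=\sup_{\omega\in K}\langle\omega,u\rangle$. For compact convex sets $P\subseteq K$, the Hausdorff distance is
$$H(P,K)=\max_{\|u\|=1}\big(h_K(u)-h_P(u)\big).$$

By John's theorem, a convex body in $\mathbb R^d$ contains an ellipsoid whose dilate by $d$ about its center contains the body. For a symmetric body $S$ the factor is $\sqrt d$, and hence its polar satisfies $|S|\,|S^\circ|\ge c$.

The *dispersion* of a finite set $X\subset U$ is the supremum of the volumes of convex subsets of $U\setminus X$. Let $\operatorname{disp}(m)$ be its infimum over sets of at most $m$ points. Then
$$\frac1{m+1}\le\operatorname{disp}(m)\le\frac{C\log(m+1)}m. \tag{1}$$
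Parallel slabs give the lower bound. The upper bound is the $\varepsilon$-net theorem [11] for ellipsoids; see also [8]. Define
$$D(s)=\max_{1\le m\le s}m\operatorname{disp}(m).$$
The Danzer–Rogers question in dimension $d$ asks whether $D$ is bounded. For $d=1$ it is.

## 3 Problem Formulation

As in [1], player $i\in\{1,\dots,N\}$ solves
$$\min_{x_i\in\Theta_i}J_i(x_i,\boldsymbol x_{-i})\quad\text{s.t.}\quad\sum_{j=1}^Nh_{\mathcal M_j}(x_j)\le b. \tag{2}$$
The action sets $\Theta_i$ and uncertainty sets $\mathcal M_i$ are nonempty compact convex subsets of $\mathbb B\subset\mathbb R^n$. The *approximate game* has polyhedra $\mathcal P_i\subseteq\mathcal M_i$ in place of the $\mathcal M_i$.

**Definition 3.1.** A profile $\boldsymbol x\in\prod_i\Theta_i$ is an *$\varepsilon$-GNE* of (2) if it violates the constraint by at most $\varepsilon$ and no feasible unilateral deviation gains more than $\varepsilon$.

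The definition in [1] has only the second requirement. We add the first because inscribed polyhedra relax the constraint.

A *query* to $\mathcal M$ is a vector $u\ne0$. Its answer is any maximizer of $\langle\cdot,u\rangle$ over $\mathcal M$, and so reveals $h_{\mathcal M}(u)$.

**Definition 3.2.** An *$r$-round scheme* submits $r$ batches of queries, each chosen from the answers to earlier batches, and outputs the convex hull $\mathcal P$ of the answers. Its *error* is the supremum of $H(\mathcal P,\mathcal M)$ over all $\mathcal M\subseteq\mathbb B$, all admissible answers and all outcomes of its random choices.

Let $e_r(v)$ be the infimum of the errors of deterministic $r$-round schemes with at most $v$ queries. Define $e_r^{\rm ran}(v)$ likewise for randomized schemes with at most $v$ expected queries on every $\mathcal M$. Thus a randomized scheme is never allowed to fail. Throughout, $v$ exceeds a constant depending on $n$.

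## 4 Algorithm Design

We treat the $2n$ facets of the cube $[-1,1]^n$ in parallel and describe only the directions $(x,1)$. The function $f(x)=h_{\mathcal M}(x,1)$ is convex and $1$-Lipschitz on $\mathbb R^d$. Put $g=f+\|\cdot\|^2$, and let $\mathcal F$ be the class of all sums of $\|\cdot\|^2$ and a convex $1$-Lipschitz function. Define
$$\Delta_g(x,w)=g(x+w)+g(x-w)-2g(x),\qquad S_g(x,t)=\{w:\Delta_g(x,w)\le t\}.$$
The second difference is even and convex in $w$, and lies between $2\|w\|^2$ and $2\|w\|+2\|w\|^2$. Hence $S_g(x,t)$ is a symmetric convex body for $t>0$, and
$$\theta S_g(x,t)\subseteq S_g(x,\theta t)\quad(0<\theta\le1),\qquad S_g(x,t)\subseteq\sqrt{t/2}\,\mathbb B. \tag{3}$$

Its volume increases continuously from $0$ to $\infty$ with $t$. Let $t_\alpha(x)$ be the value of $t$ at which the volume is $\alpha$. For $\alpha\le\alpha_0:=|\mathbb B/4|$ we have $t_\alpha(x)\le1$.

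**Lemma 4.1.** *For $g\in\mathcal F$ and $0<\alpha\le\alpha_0$,*
$$\int_{I_2}t_\alpha(x)^d\,dx\le C\alpha^2.$$

The player does not know $g$. After querying a finite set $X$, it does know, for $0<\varepsilon\le1$, the bodies
$$E(x)=\bigcap\big\{S_{\tilde g}(x,\varepsilon):\tilde g\in\mathcal F,\ \tilde g=g\text{ on }X\big\}.$$
They satisfy $(\varepsilon/4)\mathbb B\subseteq E(x)\subseteq\mathbb B$. A few well-placed samples make $E(x)$ large. Set $c_0=(6d)^{-d}$.

**Lemma 4.2.** *For each $g$, $x$ and $\alpha$, the set $x+S_g(x,t_\alpha(x))$ contains $2d+1$ ellipsoids, each of volume at least $c_0\alpha$, such that whenever $X$ meets all of them,*
$$\frac1{|E(x)|}\le\frac C\alpha\Big(1+\frac{t_\alpha(x)^d}{\varepsilon^d}\Big). \tag{4}$$

In that case we say that $X$ *resolves* $(x,\alpha)$. Let $\mathcal Q\supseteq\mathcal M$ be the intersection of the supporting half-spaces in all queried directions.

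**Lemma 4.3.** *From $\varepsilon$ and the values of $g$ on $X$, one can choose a single further batch of at most $CW$ queries, where*
$$W=\int_{I_2}\frac{dx}{|E(x)|},$$
*after which $h_{\mathcal Q}(x,1)-h_{\mathcal P}(x,1)\le\varepsilon$ for all $x\in I_1$.*

Write $\sigma_R(p)=\sum_{i=1}^d\Delta_g(p,R\mathbf e_i)$, where the $\mathbf e_i$ are the coordinate vectors.

> **Algorithm 1** (for each player and each facet, with a large integer $m$)
>
> **Exploration.** Use one of three options.
>
> **(R)** Query $m$ independent uniform points of $I_3$. Set $\varepsilon=m^{-2/d}$.
>
> **(D2)** Query a set of at most $m$ points with dispersion below $2\operatorname{disp}(m)$, rescaled to $I_3$. Set $\varepsilon=(\operatorname{disp}(m)/m)^{1/d}$.
>
> **(D3)** Put $\delta=1/\lceil m^{1/d}\rceil$, $\varepsilon=\delta^2$ and $R_j=2^jd\delta$. Query $\delta\mathbb Z^d\cap I_3$. For each grid point $p\in I_2$, find $j\ge0$ with $R_j^2\le\sigma_{R_0}(p)<4R_j^2$, and mark a cell of the lattice $R_j\mathbb Z^d$ containing $p$. In a second round, for each marked cell, query a smallest set meeting all convex subsets of volume at least $c_0\delta^d$ of the concentric cube of side $7R_j$.
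>
> **Completion.** Query the batch of Lemma 4.3.

**Theorem 4.4.** *For every fixed $n=d+1\ge2$,*
$$e_2^{\rm ran}(v)\le Cv^{-2/d},\qquad e_3(v)\le Cv^{-2/d},\qquad e_2(v)\le CD(v)^{1/d}v^{-2/d}.$$
*In each case the same bound holds for $H(\mathcal P,\mathcal Q)$.*

**Remark 4.5.** The directions depend only on the values of $h_{\mathcal M}$. These values alone therefore give a circumscribed polyhedron with the stated error and at most one facet per query.

## 5 Lower Bounds and Equilibrium Analysis

For a deterministic scheme, let $X_1$ be the set of $x$ such that $(x,1)$ is a positive multiple of a first-round query. Parallel holes in $X_1$ force a large error.

**Lemma 5.1.** *Consider a deterministic two-round scheme with at most $v$ queries. Let $A$ be symmetric positive definite, with $R^2A\preceq I$, and let $0<\rho\le R/2$. Suppose that $a_1,\dots,a_\nu$, where $1\le\nu\le v$, satisfy*
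$$\|A(a_j-a_1)\|\le4,\qquad\|a_i-a_j\|_A>R\quad(i\ne j),$$
*and that each ellipsoid $G_j=\{x:\|x-a_j\|_A\le\rho\}$ lies in $U\setminus X_1$. Then the error is at least $cR\rho(\nu/v)^{1/d}$. If there is no second round, it is at least $cR\rho$.*

A density argument finds such holes in any first sample.

**Theorem 5.2.** *Fix $n=d+1\ge2$.*

*(i) For every $r$, $e_r(v)\ge e_r^{\rm ran}(v)\ge cv^{-2/d}$. Both $e_1(v)$ and $e_1^{\rm ran}(v)$ have order $v^{-1/d}$.*

*(ii) Two deterministic rounds satisfy*
$$e_2(v)\ge c\,D\big(e^{c\sqrt{\log v}}\big)^{1/d}\,v^{-2/d}.$$

*(iii) We have $e_2(v)=O(v^{-2/d})$ if and only if the Danzer–Rogers question has a positive answer in dimension $d$. Otherwise $v^{2/d}e_2(v)\to\infty$.*

Part (i) is classical and is included for comparison. The least number of rounds giving the optimal order is thus two with randomization. Without it, the number is two if $D$ is bounded and three if not.

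The Hausdorff error is also the exact worst-case accuracy of the equilibrium.

**Theorem 5.3.** *Let $\varepsilon=\sum_iH(\mathcal P_i,\mathcal M_i)$. Every GNE of the approximate game is an $\varepsilon$-GNE of (2). If every $\mathcal P_i$ has the origin in its interior, there is a game with these uncertainty sets, strongly monotone quadratic costs and a Slater point for which no smaller $\varepsilon$ is valid.*

Hence two randomized or three deterministic offline rounds give accuracy $CNv^{-2/d}$, simultaneously for all costs and all $b$. The hard bodies in our lower bounds contain a ball $c\mathbb B$. Once a scheme's error is below this radius, its polyhedra have the origin in their interiors, so the lower bounds pass to the game.

## 6 An Example

Suppose that a deterministic scheme first queries the points of $\delta\mathbb Z^n$ on the boundary of $[-1,1]^n$, where $1/\delta$ is an integer. Its second round is arbitrary. Then $X_1\cap U=\delta\mathbb Z^d\cap U$, and the budget forces $\delta\ge v^{-1/d}$.

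Let $d\ge2$, and take
$$A=\operatorname{diag}(1/\delta,1,\dots,1),\qquad R=\tfrac12\sqrt{\delta/d},\qquad\rho=R/2.$$
Let the $a_j$ have first coordinate $\delta/2$ and remaining coordinates in $\{(2k-1)R:1\le k\le\lfloor\delta^{-1/2}\rfloor\}$. The ellipsoids $G_j$ lie in $U$, strictly between two layers of the grid. Lemma 5.1 applies with $\nu=\lfloor\delta^{-1/2}\rfloor^{d-1}$ and gives error at least
$$c\,\delta^{(d+1)/(2d)}v^{-1/d}\ge c\,v^{-(3d+1)/(2d^2)}.$$
This exceeds $v^{-2/d}$ by a power of $v$. Table 1 collects the bounds for $n=3$.

**Table 1.** Worst-case error in $\mathbb R^3$, up to constants.

| Scheme | Error |
|---|---|
| One round | $v^{-1/2}$ |
| Cubical grid, then any deterministic round | at least $v^{-7/8}$ |
| Best two deterministic rounds | between $v^{-1}$ and $v^{-1}\sqrt{\log v}$ |
| Two randomized or three deterministic rounds | $v^{-1}$ |
| Any number of rounds | $v^{-1}$ |

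## 7 Conclusion

In fixed dimension and with exact support queries, the sequential offline stage of [1] can be compressed to two randomized or three deterministic rounds without changing the order of its worst-case error. Removing the randomness from two rounds is equivalent to the Danzer–Rogers question. We have not studied the computation between rounds or the dependence on $n$.

## References

[1] G. Xu, G. Chen, H. Qi, Algorithm design and approximation analysis on distributed robust game, arXiv:2204.01548, 2022.

[2] G. K. Kamenev, A class of adaptive algorithms for approximating convex bodies by polyhedra, *Comput. Math. Math. Phys.* 32 (1992).

[3] A. V. Lotov, V. A. Bushenkov, G. K. Kamenev, *Interactive Decision Maps*, Kluwer, 2004.

[4] R. M. Dudley, Metric entropy of some classes of sets with differentiable boundaries, *J. Approx. Theory* 10 (1974).

[5] E. M. Bronshtein, L. D. Ivanov, The approximation of convex sets by polyhedra, *Siberian Math. J.* 16 (1975).

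[6] G. Rote, The convergence rate of the sandwich algorithm for approximating convex functions, *Computing* 48 (1992).

[7] G. K. Kamenev, Optimal non-adaptive approximation of convex bodies by polytopes, arXiv:1810.12098, 2018.

[8] Y. Solomon, B. Weiss, Dense forests and Danzer sets, *Ann. Sci. Éc. Norm. Supér.* 49 (2016).

[9] R. Arya, S. Arya, G. D. da Fonseca, D. M. Mount, Optimal bound on the combinatorial complexity of approximating polytopes, arXiv:1910.14459.

[10] B. Chazelle, J. Friedman, A deterministic view of random sampling and its use in geometry, *Combinatorica* 10 (1990).

[11] D. Haussler, E. Welzl, $\varepsilon$-nets and simplex range queries, *Discrete Comput. Geom.* 2 (1987).

[12] J.-B. Hiriart-Urruty, C. Lemaréchal, *Convex Analysis and Minimization Algorithms II*, Springer, 1993.

## Appendix A. Proof of Lemma 4.1

Fix $x\in I_2$. Put $t=t_\alpha(x)$ and $S=S_g(x,t)$, and let $\gamma_S=h_{S^\circ}$ be the gauge of $S$. Consider the $t$-subdifferential
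$$Y=\{y:g(x+w)\ge g(x)+\langle y,w\rangle-t\ \text{ for all }w\}.$$
Testing unit vectors $w$ gives $Y\subseteq C\mathbb B$. By [12, Theorem XI.2.1.1],
$$h_Y(w)=\inf_{s>0}\frac{g(x+sw)-g(x)+t}{s}.$$

Let $w\in\partial S$, let $\xi\in\partial g(x)$, and put $\phi(s)=g(x+sw)-g(x)-s\langle\xi,w\rangle$. This function is convex and nonnegative, with $\phi(0)=0$ and $\phi(1)+\phi(-1)=t$. We have $(\phi(s)+t)/s\ge\phi(1)$ for all $s>0$: use convexity for $s\ge1$, and $\phi(1)\le t$ for $s\le1$. Applying this also to $-w$ gives $h_Y(w)+h_Y(-w)\ge t$. Thus $Y-Y\supseteq tS^\circ$, and John's theorem gives a point $y_0$ with
$$y_0+\frac t{2d}S^\circ\subseteq Y.$$

Write $g_y=g-\langle y,\cdot\rangle$. For $y\in y_0+\frac t{4d}S^\circ$ we obtain
$$g_y(x+w)-g_y(x)\ge\frac t{4d}\gamma_S(w)-t.$$
The sublevel set of $g_y$ through $x$ therefore lies in $x+4dS$, so
$$|\{z:g_y(z)\le g_y(x)\}|\le(4d)^d\alpha. \tag{5}$$

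For fixed $x$, we have shown that (5) holds on a set of $y\in C\mathbb B$ of volume at least $c\,t_\alpha(x)^d/\alpha$. For fixed $y$, the points $x$ satisfying (5) form a nested union of sublevel sets of volume at most $(4d)^d\alpha$, so they have at most this volume. Fubini's theorem gives $\int_{I_2}t_\alpha(x)^d\alpha^{-1}dx\le C\alpha$. ∎

## Appendix B. Proof of Lemma 4.2

Put $t=t_\alpha(x)$ and $S=S_g(x,t)$. Choose affine coordinates with $x=0$ and $\mathbb B\subseteq S\subseteq\sqrt d\,\mathbb B$. Take the balls of radius $\eta=1/(6\sqrt d)$ centered at $0$ and at $\pm\mathbf e_i/2$. They lie in $S$ and have volume at least $c_0|S|$.

Suppose that each contains a point of $X$, and let $\tilde g\in\mathcal F$ agree with $g$ on $X$. Subtract from both functions an affine support of $g$ at $0$. Then $0\le g\le t$ on $S$.

Comparing support functions shows that the hull of the $2d$ outer points contains the ball of radius $1/(2\sqrt d)-\eta=2\eta$. Hence $\tilde g\le t$ on $2\eta\mathbb B$. For the central point $p$, convexity gives
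$$\tilde g(0)\ge2\tilde g(p)-\tilde g(2p)\ge-t.$$
Thus $\Delta_{\tilde g}(0,w)\le4t$ on $2\eta\mathbb B$, which contains $S/(3d)$. By the first inclusion in (3),
$$E(x)\supseteq\frac{\min\{1,\varepsilon/t\}}{12d}\,S.$$
Taking volumes in the original coordinates proves (4). ∎

## Appendix C. Proof of Lemma 4.3

We first show that
$$x-z\in\tfrac12E(z)\ \Longrightarrow\ \tfrac14E(z)\subseteq E(x). \tag{6}$$
Take any $\tilde g$ in the definition of $E$ and subtract an affine support at $z$. The result is nonnegative, and at most $\varepsilon$ on $z+E(z)$. Hence $\Delta_{\tilde g}(x,w)\le2\varepsilon$ for $w\in\frac12E(z)$, and (3) gives (6). Applying (6) in both directions yields
$$x-z\in\tfrac18E(z)\ \Longrightarrow\ \tfrac14E(z)\subseteq E(x)\subseteq4E(z). \tag{7}$$

Put $\theta=1/(17d)$. Choose a maximal set $Z\subset I_1$ for which the bodies $z+\theta E(z)$ are disjoint. They lie in $I_2$, and by (7) each contributes at least $(\theta/4)^d$ to $W$. Thus $\#Z\le CW$.

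For $z\in Z$, let $w_1,\dots,w_d$ be the semiaxis vectors of the John ellipsoid of $E(z)$, so that $E(z)/d\subseteq\operatorname{conv}\{\pm w_i\}$. Query $z$ and all $z\pm w_i$.

Let $x\in I_1$. By maximality, $x+\theta E(x)$ meets some $z+\theta E(z)$. Using (7) at a common point gives $E(x)\subseteq16E(z)$. Hence $x-z\in17\theta E(z)$, and so $x\in\operatorname{conv}\{z\pm w_i\}$.

The answer at $z$ defines an affine support $\ell$ of $f$ at $z$ with $\ell\le h_{\mathcal P}(\cdot,1)$. The two numbers $(f-\ell)(z\pm w_i)$ are nonnegative, and their sum is at most $\Delta_g(z,w_i)\le\varepsilon$. The convex function $h_{\mathcal Q}(\cdot,1)$ equals $f$ at queried points. Therefore
$$h_{\mathcal Q}(x,1)\le\ell(x)+\varepsilon\le h_{\mathcal P}(x,1)+\varepsilon.\qquad∎$$

## Appendix D. Proof of Theorem 4.4

Lemma 4.3 on all facets gives $H(\mathcal P,\mathcal Q)\le\varepsilon$ by homogeneity. It suffices to show that each option uses at most $Cm$ queries, in expectation for (R), and then take $m=\lfloor v/C\rfloor$.

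If $X$ resolves $(x,\alpha)$ for all $x\in I_2$, with $\alpha\le\alpha_0$, then Lemmas 4.1 and 4.2 give
$$W\le C(\alpha^{-1}+\alpha\varepsilon^{-d}). \tag{8}$$

**Option (D2).** Take $\alpha=2\cdot6^d\operatorname{disp}(m)/c_0$. For large $m$, the ellipsoids of Lemma 4.2 lie in $I_3$, and $X$ meets all of them. Now (1) and (8) give $W\le Cm$.

**Option (R).** Consider the scales $\beta_k=2^k/m\le\alpha_0$ with $k\ge0$. For fixed $x\in I_2$, the pair $(x,\beta_k)$ is unresolved with probability at most $Ce^{-c2^k}$. Apply (4) at the first resolved scale. With probability at most $Ce^{-cm}$ there is none, and then we use $|E(x)|\ge c\varepsilon^d$. This gives
$$\mathbb E\frac1{|E(x)|}\le C\sum_k\frac{e^{-c2^k}}{\beta_k}\Big(1+\frac{t_{\beta_k}(x)^d}{\varepsilon^d}\Big)+Ce^{-cm}\varepsilon^{-d}.$$
The integrand is jointly measurable, since $\sup_{\tilde g}\Delta_{\tilde g}(x,w)$ is upper semicontinuous in $(X,x,w)$ by the Arzelà–Ascoli theorem. Integrating and using Lemma 4.1,
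$$\mathbb EW\le C(m+m^{-1}\varepsilon^{-d})\le Cm.$$

**Option (D3).** After an affine support at $p$ is subtracted, $g$ lies between $0$ and $\sigma_R(p)$ on the $\ell_1$-ball of radius $R$ about $p$. Thus
$$\|x\pm w-p\|_1\le R\ \Longrightarrow\ \Delta_g(x,w)\le2\sigma_R(p). \tag{9}$$
For large $m$ we also have $R_0^2\le\sigma_{R_0}(p)\le1$. So every grid point in $I_2$ has a level $j$, and all marked cells have $R_j\le1$ and lie in $I_3$.

Let $\alpha=\delta^d$, let $x\in I_2$, and let $p$ be a nearest grid point, of level $j$. Inequality (9) applies with $R=R_0$ to all $w\in[-\delta/2,\delta/2]^d$. Hence $t_\alpha(x)\le2\sigma_{R_0}(p)$, and (3) gives $S_g(x,t_\alpha(x))\subseteq2R_j\mathbb B$. The ellipsoids of Lemma 4.2 therefore lie in the cube of side $7R_j$ used for $p$. The second round resolves $(x,\alpha)$, and (8) gives $W\le C\delta^{-d}$.

It remains to count the second round. If $p$ marks a cell of level $j$, convexity gives $\sigma_{R_j}(p)\ge2^j\sigma_{R_0}(p)\ge2^jR_j^2$. By (9), every $x$ in that cell satisfies
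$$\sigma_{(d+1)R_j}(x)\ge\frac{2^jR_j^2}{2d}.$$
On a line parallel to an axis, the integral of a second difference of step $R$ telescopes to two boundary terms, each at most $CR^2$ for $R\le d+1$. Hence $\int_{I_3}\sigma_R\le CR^2$. By Markov's inequality, at most $C2^{-j}R_j^{-d}$ cells of level $j$ are marked.

By (1), each needs at most $C(j+1)2^{jd}$ queries. The total is at most
$$C\delta^{-d}\sum_{j\ge0}(j+1)2^{-j}\le Cm.\qquad∎$$

## Appendix E. Proof of Lemma 5.1

**Step 1: the body seen in the first round.** Let $\psi(x)=\kappa+\frac12\|x-a_1\|_A^2$, with $\kappa$ fixed below, and let $\ell_j$ be its tangent function at $a_j$. Put
$$\varphi_j(x)=\ell_j(x)+\frac R4\|x-a_j\|_A=\psi(x)-\frac12\|x-a_j\|_A^2+\frac R4\|x-a_j\|_A.$$
Thus $\varphi_j\ge\psi$ where $\|x-a_j\|_A\le R/2$, and $\varphi_j\le\psi$ elsewhere. We will also use
$$\varphi'(x)=\ell_j(x)+\frac{R\rho}{16}+\frac R8\|x-p\|_A,\qquad\varphi''(x)=\ell_j(x)+\frac{R\rho}{16}+\frac{R\rho\eta}8,$$
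where $j$, $p$ and $\eta$ are chosen later, with $\|p-a_j\|_A\le\rho/4$ and $0<\eta\le1/16$.

Each of $\varphi_j,\varphi',\varphi''$ is a maximum of affine functions $\langle y,x\rangle+s$. Let $K_j,K',K''\subset\mathbb R^n$ be the corresponding compact convex sets of pairs $(y,s)$; they are flat ellipsoids, except that $K''$ is a point. The hypotheses give $\|y\|\le17/4$ and $|s-\kappa|\le C$. Here we use $R\rho\le\sqrt d$, which follows from $G_j\subseteq U$ and $R^2A\preceq I$. Fix $\kappa$, depending only on $n$, so that always $s\ge10\sqrt d$.

With $K_0=\{(y,-1):\|y\|\le5\}$, define
$$\mathcal M=\operatorname{conv}\bigcup_{i=0}^\nu K_i,\qquad\mathcal M'=\operatorname{conv}(\mathcal M\cup K'),\qquad\mathcal M''=\operatorname{conv}(\mathcal M'\cup K'').$$
For a query with last coordinate at most zero, all maximizers lie in $K_0$. For a query $(x,1)$ with $x\in U$, none does.

Averaging the bounds $5\|x\|-u_n$ and $10u_n-\frac{17}4\|x\|$ for $h_{\mathcal M}(x,u_n)$ when $u_n>0$, and using $K_0$ otherwise, shows that $\mathcal M\supseteq\mathbb B/3$. All three bodies lie in $C\mathbb B$. We present them to the scheme scaled by $1/C$ and suppress this factor.

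**Step 2: avoiding the second round.** Answer the first round according to $\mathcal M$. This determines the second-round queries. The $G_j$ are disjoint, so one of them contains at most $\nu^{-1}v$ of the corresponding points $x$. Fix this $j$, and put $\eta=\frac1{16}(\nu/v)^{1/d}$.

By a volume comparison, the $A$-ball of radius $\rho/4$ about $a_j$ contains at least $(8\eta)^{-d}>v/\nu$ points at mutual distances greater than $2\eta\rho$. For one such point $p$, the ellipsoid $\{\|x-p\|_A\le\eta\rho\}\subseteq G_j$ contains no query of either round. If there is no second round, take $p=a_j$ and $\eta=1/16$ instead.

**Step 3: the error.** Outside $G_j$ we have
$$\varphi'(x)-\ell_j(x)\le\frac R8\|x-a_j\|_A+\frac{3R\rho}{32}<\frac R4\|x-a_j\|_A,$$
so $\varphi'<\varphi_j$ there. Moreover, $\varphi''<\varphi'$ where $\|x-p\|_A>\eta\rho$. Consequently, all three bodies have the same maximizers for every first-round query, and $\mathcal M'$ and $\mathcal M''$ have the same maximizers for every second-round query. The scheme, run on $\mathcal M''$ with these first-round answers, outputs $\mathcal P\subseteq\mathcal M'$.

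For $i\ne j$ we have $\varphi_i(p)\le\psi(p)\le\varphi_j(p)\le\varphi'(p)$. Therefore
$$h_{\mathcal M''}(p,1)-h_{\mathcal M'}(p,1)=\frac{R\rho\eta}8.$$
Since $\|(p,1)\|\le\sqrt n$, both claims follow. ∎

## Appendix F. Proof of Theorem 5.2

**(i)** Some run on $\mathcal M=\mathbb B$ makes at most $v$ queries. Some direction then makes an angle at least $cv^{-1/d}$ with every answer, and the error in that direction is at least $cv^{-2/d}$.

A randomized one-round scheme has a realization with at most $v$ queries. This realization misses a ball of radius $cv^{-1/d}$ in $U$. Apply Lemma 5.1 with $A=I$ and $R=\nu=1$. A grid gives the matching upper bound, because the affine support returned at $z$ is within $2\|x-z\|$ of $f(x)$.

**(ii)** Fix a deterministic two-round scheme and an integer $m\le e^{c\sqrt{\log v}}$. We show that the $d$-th power of its error is at least $c\,m\operatorname{disp}(m)/v^2$. By (i), we may assume that $m$ exceeds a large constant.

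*Step 1: many holes of one shape.* Choose a power of two $k$ with $2v/m\le k^d<2^{d+1}v/m$; in particular $k^d\le v$. Divide $U$ into $k^d$ cells. At least half have at most $m$ points of $X_1$ in their interior.

By the definition of dispersion and John's theorem, each such cell contains an ellipsoid $a+k^{-1}S\mathbb B$ whose interior avoids $X_1$. Here $S$ is symmetric positive definite, $\|S\|\le\sqrt d/2$ and $\det S\ge c\operatorname{disp}(m)$. By (1), $\lambda_{\min}(S)\ge c/m$.

Round the entries of $S$ to a grid of spacing $c'/m$, fine enough that $S$ changes by at most $\lambda_{\min}(S)/2$ in norm, and halve the result. The new matrix $S'$ satisfies $S'\mathbb B\subseteq\frac34S\mathbb B$ and $S'\succeq S/4$. It takes at most $m^C$ values, so one value occurs in a fraction at least $m^{-C}$ of all cells. Call these cells *good*.

Write $k^{-1}S'=\rho_0T$ with $\|T\|=1$. Each good cell contains a hole $a+\rho_0T\mathbb B$ disjoint from $X_1$. With $\tau=c/m$,
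$$\tau I\preceq T\preceq I,\qquad\rho_0\le\frac{\sqrt d}{2k},\qquad\rho_0^d\det T\ge\frac{c\,m\operatorname{disp}(m)}v. \tag{10}$$

*Step 2: a scale at which the holes are dense.* Let $\Lambda$ be the least power of two with $\Lambda\ge\sqrt d/\tau^2$. Call a dyadic cube *occupied* if it contains a good cell, and let $\mu(s)$ be the total volume of the occupied cubes of side $s$. Then $\mu(1/k)\ge m^{-C}$ and $\mu\le1$.

Along the scales $s=\Lambda^i/k$, the inequality $\mu(\Lambda s)>2\mu(s)$ must therefore fail within $C\log m$ steps. These scales are available, because $\Lambda^{C\log m}\le e^{C'\log^2m}\le k$ when the constant in the bound on $m$ is small enough. Hence some cube of side $L=\Lambda s$ is at least half filled by the union $O$ of its occupied subcubes of side $s$.

Put $\mathcal E=LT^2\mathbb B$ and $\mathcal G=L\tau T\mathbb B$, so that
$$\sqrt d\,s\,\mathbb B\subseteq\mathcal G\subseteq\mathcal E\subseteq L\mathbb B.$$
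Averaging over the concentric cube of side $3L$ gives a point $x_0$ with $|O\cap(x_0+\mathcal E)|\ge3^{-d}|\mathcal E|/2$.

Among the centers of holes that lie in $x_0+2\mathcal E$, choose a maximal family $a_1,\dots,a_\nu$ with $a_i-a_j\notin\mathcal G$ for $i\ne j$. Every point of $O\cap(x_0+\mathcal E)$ differs from such a center by an element of $\mathcal G$, and so lies in some $a_j+2\mathcal G$. Thus
$$c\,\tau^{-d}\det T\le\nu\le k^d\le v. \tag{11}$$

*Step 3: applying Lemma 5.1.* Take
$$A=L^{-1}T^{-2},\qquad R=\tau\sqrt L,\qquad\rho=\rho_0/\sqrt L.$$
The $A$-balls of radii $R$ and $\rho$ are $\mathcal G$ and $\rho_0T\mathbb B$. Also $R^2A\preceq I$ and $A(a_j-a_1)\in4A\mathcal E=4\mathbb B$. Finally $\rho\le R/2$, since $\rho_0\le\sqrt d\,s/2\le L\tau/2$. By Lemma 5.1, (10) and (11), the $d$-th power of the error is at least
$$c\,(\tau\rho_0)^d\,\frac\nu v\ge\frac{c\,\rho_0^d\det T}v\ge\frac{c\,m\operatorname{disp}(m)}{v^2}.$$

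**(iii)** If $D$ is bounded, apply Theorem 4.4. Otherwise the nondecreasing function $D$ tends to infinity, and (ii) applies. ∎

## Appendix G. Proof of Theorem 5.3

Let $\boldsymbol x$ be a GNE of the approximate game. A deviation feasible in (2) is feasible in the approximate game, so it gains nothing. Since $\|x_i\|\le1$,
$$\sum_ih_{\mathcal M_i}(x_i)\le\sum_ih_{\mathcal P_i}(x_i)+\varepsilon\le b+\varepsilon.$$

For the converse, choose unit vectors $u_i$ with $h_{\mathcal M_i}(u_i)-h_{\mathcal P_i}(u_i)=H(\mathcal P_i,\mathcal M_i)$. Set
$$\Theta_i=\mathbb B,\qquad J_i=\tfrac12\|x_i-u_i\|^2,\qquad b=\sum_ih_{\mathcal P_i}(u_i)>0.$$
The origin is a Slater point. The profile $(u_1,\dots,u_N)$ is the variational GNE of the approximate game, and it violates the constraint of (2) by exactly $\varepsilon$. ∎
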